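# ENVELOPES OF INFINITE-DIMENSIONAL CONVEX SETS AND THE SPACE $c_0$

Claude

*Autonomous unpublished manuscript*

## Abstract

A closed convex set forms an envelope if the distance to it along some tangent ray $x+\varepsilon y$ is not $o(\varepsilon^2)$. Finitely many linear inequalities never form an envelope, whereas Kawasaki showed that the state constraint $x(t)\ge a(t)$ forms one in $C[0,1]$. We prove that every infinite-dimensional bounded closed convex subset of a Banach space forms an envelope if and only if the space contains no isomorphic copy of $c_0$. Under Slater's condition, the constraint $x(t)\ge a(t)$ forms an envelope in every closed subspace of $C(T)$, $T$ compact metric, except possibly in $c_0$-saturated subspaces with separable dual. Both results rest on an approximation theorem. A Lipschitz convex function on a separable Banach space, whose second-order directional derivatives vanish at all points of Gâteaux differentiability, is a uniform limit of locally piecewise affine functions.

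## 1. Introduction

Our starting point is the max-type function

$$S(x):=\max_{t\in T}\{a(t)-x(t)\},\qquad x\in X, \tag{1.1}$$

where $T$ is a compact metric space, $a\in C(T)$, and $X$ is a closed subspace of $C(T)$. It describes the one-sided state constraint

$$x(t)\ge a(t)\quad\text{for all } t\in T. \tag{1.2}$$

Each inequality in (1.2) is a linear cutting of $X$. Nevertheless, the upper second-order directional derivative

$$\overline S''(x;y):=\limsup_{\varepsilon\to+0}\frac{S(x+\varepsilon y)-S(x)-\varepsilon S'(x;y)}{\varepsilon^2} \tag{1.3}$$

may be positive. This envelope effect produces an extra term in second-order optimality conditions, see Kawasaki (1988a, 1988b) and Bonnans and Shapiro (2000).

Kawasaki (1997) proved that, if $X=C(T)$ and $T$ is connected, the effect occurs at every feasible $x$ that touches $a$ without coinciding with it. His direction $y=-2\sqrt{x-a}$ is not available in a general subspace. He ended by contrasting his theorem with the case of finitely many cuttings, where there is no envelope. We ask when infinitely many cuttings can avoid forming one.

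The question makes sense for any closed convex set $K$ in a real Banach space. Let $d_K$ be the distance to $K$. We say that $K$ *forms an envelope* at $x\in K$ in the direction $y$ if

$$d_K(x+\varepsilon y)=o(\varepsilon)\quad\text{and}\quad \limsup_{\varepsilon\to+0}\frac{d_K(x+\varepsilon y)}{\varepsilon^2}>0. \tag{1.4}$$

We then call $x$ an *envelope point*. A space is *$c_0$-saturated* if each of its infinite-dimensional closed subspaces contains an isomorphic copy of $c_0$.

We answer the question in two settings.

* If a Banach space contains no copy of $c_0$, then each of its infinite-dimensional bounded closed convex subsets is the closed convex hull of its envelope points. If it contains $c_0$, some such subset has no envelope point (Theorem 4.5).
* Under Slater's condition, (1.2) can be free of envelopes only if $X$ is $c_0$-saturated and $X^*$ is separable (Corollary 4.6). No assumption is made on $a$ beyond continuity.

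The closest earlier results concern polyhedral spaces, whose unit balls have only polytopes as finite-dimensional sections (Klee (1960)). Lindenstrauss (1966) showed that no infinite-dimensional dual space is polyhedral. Fonf (1981) showed that a separable polyhedral space is $c_0$-saturated and has separable dual. Theorem 4.2 reaches Fonf's conclusions from an infinitesimal hypothesis, namely zero curvature at the smooth boundary points. His approach covers the sphere by countably many faces, and such a covering need not exist under our hypothesis (Example 4.8).

Second derivatives of convex functions on Banach spaces were studied by Fabian (1985), Borwein and Noll (1994), and Matoušková and Zajíček (1998). Recently Wang (2026) characterized the separable spaces in which they always exist on a dense set. Our problem is to find a point where the second-order term is *not zero*. Touching the set from outside by a curved surface does not suffice, since the point of contact may be a corner, as it is for a polytope.

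Section 2 contains preliminaries. In Section 3 we prove the approximation theorem, and in Section 4 we apply it to envelopes.

## 2. Smooth Points and Corners

In Sections 2 and 3, $X\neq\{0\}$ is a separable Banach space and $F:X\to R$ is convex and Lipschitz. After multiplying $F$ by a positive constant, we assume that it is 1-Lipschitz. We write $B(x,r)$ for the closed ball, fix a dense set $D=\{e_1,e_2,\dots\}$ of nonzero vectors, and put

$$\Delta_wF(x):=F(x+w)+F(x-w)-2F(x).$$

We call $x$ a *smooth point* if $F$ is Gâteaux differentiable at $x$, that is, if $F'(x;y)+F'(x;-y)=0$ for all $y$. Other points are *corners*. We define $\overline F''$ as in (1.3), and $\underline F''$ with the lower limit. Our hypothesis will be

$$\underline F''(x;y)=0\ \text{ and }\ \overline F''(x;y)<+\infty\quad\text{for every smooth point }x\text{ and every }y. \tag{2.1}$$

It holds in particular if $\overline F''$ vanishes at all smooth points.

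The first lemma is a standard category argument, cf. Borwein and Noll (1994).

LEMMA 2.1. *If $x$ is smooth and $\overline F''(x;y)<+\infty$ for all $y$, then there is $M>0$ such that $\Delta_wF(x)\le M\|w\|^2$ for all $w$.*

PROOF. The sets $\{y\,;\ \Delta_{ty}F(x)\le mt^2\text{ for all }t>0\}$, $m=1,2,\dots$, are closed, convex and symmetric. They cover $X$, by the assumption for small $t$ and the Lipschitz property for the other $t$. By Baire's theorem one of them contains a ball $B(0,\rho)$. Take $M=m/\rho^2$. ∎

For $k=1,2,\dots$ we introduce the open sets

$$U_k:=\{x\,;\ \Delta_wF(x)>k\|w\|^2\text{ for some }w\in X\},$$

$$V_k:=\{x\,;\ \Delta_{te_k}F(x)<t\text{ for some }t>0\}.$$

LEMMA 2.2. *Assume (2.1).*

(i) *The intersection of all the sets $U_k$ and $V_k$ is empty.*

(ii) *Let $z,y\in X$, $r\in R$ and $\alpha>0$. If $s\mapsto F(z+sy)-rs-\alpha s^2$ has a local minimum at $s_0\in R$, then $z+s_0y\in U_k$ for every $k$.*

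PROOF. (i) Let $x$ belong to every $V_k$. The function $y\mapsto F'(x;y)+F'(x;-y)$ is continuous, nonnegative and positively homogeneous. By convexity it is less than 1 on $D$, so it vanishes and $x$ is smooth. By Lemma 2.1, $x\notin U_k$ for large $k$.

(ii) Put $x=z+s_0y$. For small $|s|$ we have

$$F(x+sy)\ge F(x)+(r+2\alpha s_0)s+\alpha s^2.$$

If $x$ were smooth, this would give $F'(x;y)=r+2\alpha s_0$ and $\underline F''(x;y)\ge\alpha$. Hence $x$ is a corner. So there are $e\in X$ and $c>0$ with $\Delta_{te}F(x)\ge ct$ for all $t>0$, and $x\in U_k$. ∎

For each $n$, choose a continuous affine function $\ell_n\le F$ with $\ell_n(e_n)=F(e_n)$, and put $\mathcal L:=\{\ell_1,\ell_2,\dots\}$.

LEMMA 2.3. (i) *Each $\ell_n$ is 1-Lipschitz, and $\sup_n\ell_n=F$.*

(ii) *A continuous affine function that equals $F$ on a nonempty open set belongs to $\mathcal L$.*

(iii) *For each $k$ there is a sequence $(\lambda_m)$ of 1-Lipschitz affine functions, each repeated infinitely often, such that $U_k=\bigcup_m\{F<\lambda_m\}$.*

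PROOF. An affine minorant of a 1-Lipschitz function is 1-Lipschitz. Hence $\ell_n(x)\ge F(x)-2\|x-e_n\|$, which gives (i). In (ii), the open set contains some $e_n$, where the supporting function is unique. For (iii), enumerate with infinite repetition the functions

$$x\mapsto\tfrac12\{\ell(x+w)+\ell'(x-w)-k\|w\|^2\},\qquad w\in D,\quad \ell,\ell'\in\mathcal L,$$

and use (i). ∎

## 3. Vanishing second-order directional derivative

A function on a Banach space is *piecewise affine* if it is obtained from continuous affine functions by finitely many linear combinations, maxima and minima. It then depends on finitely many continuous linear functionals. A function is *locally piecewise affine* if it agrees with a piecewise affine function near each point.

THEOREM 3.1. *Let $F$ be a Lipschitz convex function on a separable Banach space $X$, and assume (2.1). Then for every $\delta>0$ there is a locally piecewise affine function $g$ with $|g-F|\le\delta$ on $X$.*

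We do not assert that $g$ is convex. The idea is to express $F$ approximately through affine functions and values of $F$ at nearby points of $V_k$, and likewise with $U_k$. We substitute these expressions into one another indefinitely. By Lemma 2.2 (i), the substitution must terminate near every point, and only affine functions remain. The next definition states what is needed for this.

DEFINITION. Let $O\subset X$ be open and $\delta>0$. A *$\delta$-scheme in $O$* consists of a countable set $I$, vectors $v_i$ and numbers $\delta_i$ $(i\in I)$ with

$$\|v_i\|\le\delta/2,\qquad 0<\delta_i\le\delta/2, \tag{3.1}$$

and a map $G$. This map assigns a function $G[\mathbf g]$ on $X$ to each *admissible* family $\mathbf g=(g_i)_{i\in I}$, that is, each family of real functions on $X$ with $|g_i-F|\le\delta_i$. The $g_i$ need not be continuous. We require:

(a) $|G[\mathbf g]-F|\le\delta$.

(b) For every $z\in X$ there are a neighborhood $W$ of $z$, a finite set $I(z)\subset I$, possibly empty, and a piecewise affine function $\Phi$ on $X\times R^{I(z)}$, all independent of $\mathbf g$, such that

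$$G[\mathbf g](z')=\Phi\big(z',(g_i(z'+v_i))_{i\in I(z)}\big)\quad\text{for } z'\in W, \tag{3.2}$$

$$B(z+v_i,\delta_i)\subset O\quad\text{for } i\in I(z). \tag{3.3}$$

For $V_k$ we use a discrete version of the sup-convolution, see Lasry and Lions (1986).

LEMMA 3.2. *For all $k$ and $\delta>0$ there is a $\delta$-scheme in $V_k$.*

PROOF. Put $e=e_k$, $\rho=\delta/(2\|e\|)$ and $c=2\delta/\rho^2$. Choose a positive integer $N$ with $t:=\rho/N\le1/(4c)$, and choose $0<\eta<\min\{\delta/2,\,t/20\}$. Let $I=\{0,\pm t,\dots,\pm Nt\}$, $v_s=se$, $\delta_s=\eta$, and

$$G[\mathbf g](z):=\max_{s\in I}\{g_s(z+se)-cs^2\}.$$

Fix $z$, and put $\psi(s)=F(z+se)-cs^2$ and $\mu=\max_I\psi$. Then $F(z)\le\mu\le F(z)+\delta/2$, which gives (a).

Let $I(z)=\{s\in I\,;\ \psi(s)\ge\mu-3\eta\}$. If $\|z'-z\|<\eta/2$, the term of $G[\mathbf g](z')$ with index $s$ differs from $\psi(s)$ by less than $3\eta/2$. So the maximum may be restricted to $I(z)$, and (3.2) holds.

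Since $\psi(\pm\rho)\le F(z)-3\delta/2$, the end points $\pm\rho$ are not in $I(z)$. Thus $s\pm t\in I$ for $s\in I(z)$, and

$$\Delta_{te}F(z+se)-2ct^2=\psi(s+t)+\psi(s-t)-2\psi(s)\le6\eta.$$

On $B(z+se,\eta)$ we therefore have $\Delta_{te}F\le2ct^2+10\eta<t$. This is (3.3). ∎

The next lemma is the main step. It uses a device from polyhedral renorming: raising the members of a countable family by amounts that tend to zero can make their supremum locally finite, see Deville, Fonf and Hájek (1998).

LEMMA 3.3. *Assume (2.1). For all $k$ and $\delta>0$ there is a $\delta$-scheme in $U_k$.*

PROOF. Let $(\lambda_m)$ be as in Lemma 2.3 (iii).

*Step 1: a minimum along one direction.* Fix $y\in X$, $r\in R$ and $\alpha>0$. Put

$$\psi_z(s):=F(z+sy)-rs-\alpha s^2,\qquad h(z):=\min_{|s|\le1}\psi_z(s).$$

The function $h$ is 1-Lipschitz and $h\le F$. For $m\ge1$ let $\beta_m=2^{-m}\alpha$. Choose a finite set $\Sigma_m\subset[-1,1]$ such that every $s\in[-1,1]$ has some $s'\in\Sigma_m$ with

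$$(\|y\|+|r|+2\alpha)\,|s-s'|\le\beta_m/6. \tag{3.4}$$

For $i=(m,s)$ with $s\in\Sigma_m$, put $v_i=sy$, $\delta_i=\beta_m/6$, and

$$P_i(z,\xi):=\xi-rs-\alpha s^2-\beta_m+\big(\xi-\lambda_m(z+sy)+2\beta_m\big)^+.$$

For a family with $|g_i-F|\le\delta_i$, define

$$H[\mathbf g](z):=\inf_iP_i\big(z,g_i(z+v_i)\big).$$

Write $Q_i(z)=P_i(z,F(z+v_i))$. Then $Q_i(z)\ge h(z)-\beta_m$. Since $P_i$ is 1-Lipschitz in $z$ and 2-Lipschitz in $\xi$, we have

$$\big|P_i\big(z',g_i(z'+v_i)\big)-Q_i(z)\big|\le\beta_m/3+3\|z'-z\|. \tag{3.5}$$

In particular,

$$H[\mathbf g]\ge h-\alpha. \tag{3.6}$$

We claim that if

$$\psi_z(1)>\psi_z(0)\quad\text{and}\quad\psi_z(-1)>\psi_z(0), \tag{3.7}$$

then $H[\mathbf g](z)\le F(z)$, and $H$ has property (b) at $z$ with $O=U_k$.

By (3.7), the minimum $h(z)$ is attained at some $s_0\in(-1,1)$. Lemma 2.2 (ii) gives $z+s_0y\in U_k$. Since each $\lambda_m$ is repeated infinitely often, there is $n$ with

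$$F(z+s_0y)\le\lambda_n(z+s_0y)-3\beta_n.$$

Take $s'\in\Sigma_n$ for $s_0$ as in (3.4), and put $i_0=(n,s')$. The positive part in $Q_{i_0}(z)$ vanishes, so $Q_{i_0}(z)\le h(z)-5\beta_n/6$. For $\|z'-z\|<\beta_n/24$, (3.5) gives the following bounds on the terms of $H[\mathbf g](z')$.

* The term with index $i_0$ is less than $h(z)-3\beta_n/8$.
* A term with $m\ge n+3$ is greater than $h(z)-7\beta_n/24$.
* If $F(z+sy)>\lambda_m(z+sy)-\beta_m/2$, then $Q_i(z)\ge h(z)+\beta_m/2$, and the term is greater than $h(z)-\beta_n/8$.

Hence $H[\mathbf g](z)\le F(z)$. Moreover, for these $z'$ the infimum equals the minimum over the finitely many $i=(m,s)$ with

$$m\le n+2\quad\text{and}\quad F(z+sy)\le\lambda_m(z+sy)-\beta_m/2.$$

Since $F-\lambda_m$ is 2-Lipschitz, these indices satisfy $B(z+v_i,\delta_i)\subset\{F<\lambda_m\}\subset U_k$. The claim is proved.

*Step 2: a supremum over all directions.* Enumerate as $(y_j,\ell_j^+,\ell_j^-)$, $j\ge1$, the triples in $(D\cap B(0,\delta/2))\times\mathcal L\times\mathcal L$, repeating each infinitely often. Put $\alpha_j=2^{-j}\delta/4$, and let $N_j$ be a finite $\alpha_j$-net of $[-\|y_j\|,\|y_j\|]$.

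For $r\in N_j$, let $h_{j,r}$ and $H_{j,r}$ be given by Step 1 with the data $(y_j,r,\alpha_j)$. Let $I$ be the disjoint union of their index sets. Then (3.1) holds. Define

$$A_{j,r}(z):=\min\{\ell_j^+(z+y_j)-r,\ \ell_j^-(z-y_j)+r\}-2\alpha_j.$$

The *terms of level $j$* are the finitely many functions

$$\ell_j+\alpha_j\qquad\text{and}\qquad\min\{A_{j,r},\ H_{j,r}[\mathbf g]+4\alpha_j\},\quad r\in N_j. \tag{3.8}$$

Let $G[\mathbf g]$ be the supremum of the terms of all levels.

If $A_{j,r}(z)\ge F(z)$, then (3.7) holds for $(y_j,r,\alpha_j)$, and so $H_{j,r}[\mathbf g](z)\le F(z)$. It follows that

$$\text{every term of level }j\text{ is at most }F+4\alpha_j\text{ on }X. \tag{3.9}$$

*Step 3: some term exceeds $F$.* Fix $z$. We show that there is a term, of level $j_0$ say and chosen independently of $\mathbf g$, whose value at every $z'$ is at least

$$F(z)+\alpha_{j_0}-\|z'-z\|. \tag{3.10}$$

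This is clear if $\ell_j(z)=F(z)$ for some $j$. Otherwise, take a continuous affine $\ell\le F$ with $\ell(z)=F(z)$. By Lemma 2.3 (ii), the closed set $\{F=\ell\}$ has empty interior. So there is $y\in D\cap B(0,\delta/2)$ such that neither $z+y$ nor $z-y$ belongs to it.

Put $r_0=\ell(z+y)-\ell(z)$. Then $|r_0|\le\|y\|$ and $F(z\pm y)>F(z)\pm r_0$. Choose $\tau>0$ and $\ell^\pm\in\mathcal L$ with

$$\ell^\pm(z\pm y)\ge F(z)\pm r_0+\tau.$$

Choose $j_0$ whose triple is $(y,\ell^+,\ell^-)$ and which satisfies $4\alpha_{j_0}\le\tau$. Choose $r\in N_{j_0}$ with $|r-r_0|\le\alpha_{j_0}$. Since $F(z+sy)\ge F(z)+r_0s$ for all $s$, we obtain

$$A_{j_0,r}(z)\ge F(z)+\alpha_{j_0},\qquad h_{j_0,r}(z)\ge F(z)-2\alpha_{j_0}.$$

By (3.6), the corresponding term dominates the 1-Lipschitz function $\min\{A_{j_0,r},\,h_{j_0,r}+3\alpha_{j_0}\}$. This proves (3.10).

*Step 4: conclusion.* From (3.9) and (3.10) we get $F<G[\mathbf g]\le F+\delta$, hence (a). If $\|z'-z\|<\alpha_{j_0}/4$, then

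$$G[\mathbf g](z')>F(z)+3\alpha_{j_0}/4.$$

By (3.9), the terms of level $j\ge j_0+3$ are below this bound at $z'$. So are the terms with $A_{j,r}(z)<F(z)$. Thus near $z$, $G[\mathbf g]$ is the maximum of finitely many terms, chosen independently of $\mathbf g$. Each of them is affine or satisfies $A_{j,r}(z)\ge F(z)$. In the latter case the claim of Step 1 applies. This proves (b). ∎

PROOF OF THEOREM 3.1. Let $O_1,O_2,\dots$ be the sequence $U_1,V_1,U_2,V_2,\dots$. We construct a tree of finite sequences $\sigma$, starting from the root $\emptyset$ with $\delta_\emptyset=\delta$. If $\sigma$ has length $n$, choose a $\delta_\sigma$-scheme in $O_{n+1}$. Denote its index set by $I_\sigma$, its data by $v_{\sigma i}$ and $\delta_{\sigma i}$, and its map by $G_\sigma$. The successors of $\sigma$ are the sequences $\sigma i$ with $i\in I_\sigma$.

There exist functions $g_\sigma$ with $|g_\sigma-F|\le\delta_\sigma$ and

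$$g_\sigma(z)=G_\sigma[(g_{\sigma i})_{i\in I_\sigma}](z)\quad\text{for all }\sigma\text{ and }z. \tag{3.11}$$

Indeed, by (3.2), each of these equations defines a closed subset of the compact product

$$\prod_{\sigma,z}\,[F(z)-\delta_\sigma,\ F(z)+\delta_\sigma].$$

The equations with $\sigma$ of length less than $n$ have a common solution: put $g_\sigma=F$ for lengths at least $n$, and work back to the root using (a). So the closed sets have the finite intersection property, and hence a common point.

We show that $g:=g_\emptyset$ is locally piecewise affine. Call $(\sigma,z)$ *bad* if $g_\sigma$ agrees with no piecewise affine function near $z$. By (3.2) and (3.11), if $(\sigma,z)$ is bad, then $(\sigma i,\,z+v_{\sigma i})$ is bad for some $i\in I_\sigma(z)$.

A bad pair $(\emptyset,z_0)$ would therefore produce bad pairs $(\sigma_n,z_n)$ for all $n$, with $\sigma_n$ of length $n$. By (3.1) and (3.3),

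$$B(z_{n+1},\delta_{\sigma_{n+1}})\subset B(z_n,\delta_{\sigma_n})\cap O_{n+1},\qquad\delta_{\sigma_n}\le2^{-n}\delta.$$

Since $X$ is complete, these balls have a common point, which lies in every $O_n$. This contradicts Lemma 2.2 (i). ∎

## 4. Envelope

By a *polyhedral bump* we mean a nonzero locally piecewise affine function with bounded support. If a space has one, then so does every closed subspace, by translation and restriction.

The next lemma is known for functions that depend locally on finitely many coordinates, see Pechanec, Whitfield and Zizler (1981) and Fabian and Zizler (1997). We recall the proof.

LEMMA 4.1. *A separable Banach space $X$ with a polyhedral bump $b$ has separable dual and is $c_0$-saturated.*

PROOF. Cover $X$ by countably many open sets on each of which $b$ is piecewise affine. Let $\Gamma\subset X^*$ be the countable set of linear functionals that occur. Given $q\in X^*$ and $\eta>0$, apply the principle of Ekeland (1974) to $\varphi=b^{-2}-q$, which is lower semicontinuous and bounded below. We get $x$ with $b(x)\ne0$ and $\varphi(x+h)\ge\varphi(x)-\eta\|h\|$ for all $h$. Hence $q$ has norm at most $\eta$ on the common kernel of finitely many members of $\Gamma$, and so lies within $\eta$ of their span. Thus $X^*$ is separable.

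For the second assertion, it suffices to derive a contradiction when $X$ is infinite-dimensional and contains no copy of $c_0$. Assume $b(0)\neq0$, so that $Z=\{b=b(0)\}$ is closed and bounded. Put $Q_0=\{0\}$. Among the vectors $h$ with $Q_{n-1}\pm h\subset Z$, choose $h_n$ whose norm is at least half the supremum, and put $Q_n=Q_{n-1}+\{-h_n,0,h_n\}$.

The finite sums $\sum\pm h_n$ are bounded. By Bessaga and Pełczyński (1958), such a series converges unconditionally in a space without $c_0$. Hence the closure $Q$ of $\bigcup Q_n$ is compact. So there are $\rho>0$ and a subspace $N$ of finite codimension such that $b(x+h)=b(x)$ for $x\in Q$ and $h\in N\cap B(0,\rho)$. Then $\|h_n\|\ge\rho/2$ for all $n$, which contradicts convergence. ∎

A boundary point of a convex set with nonempty interior is called *smooth* if it has exactly one supporting hyperplane.

THEOREM 4.2. *Let $X$ be a separable Banach space without a polyhedral bump. This is the case if $X^*$ is nonseparable or $X$ is not $c_0$-saturated. Let $K\subset X$ be closed and convex with nonempty interior, and assume that $K\cap(2x_0-K)$ is bounded for every $x_0\in K$.*

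*Then $K$ is the closed convex hull of those smooth boundary points $\bar x$ for which some direction $\bar y$, parallel to the supporting hyperplane, satisfies*

$$\liminf_{\varepsilon\to+0}\frac{d_K(\bar x+\varepsilon\bar y)}{\varepsilon^2}>0\qquad\text{or}\qquad\limsup_{\varepsilon\to+0}\frac{d_K(\bar x+\varepsilon\bar y)}{\varepsilon^2}=+\infty. \tag{4.1}$$

*All these points are envelope points.*

PROOF. By separation, it suffices to find such a point in each open half-space $\Omega$ that meets $K$. Translate so that $0\in\Omega\cap\operatorname{int}K$, and choose $\ell\in X^*$ with $\{\ell\le1\}\subset\Omega$. Let $p$ be the Minkowski functional of $K$, and let $L$ be its Lipschitz constant. Then

$$(p(z)-1)/L\le d_K(z)\le\|z\|\,(p(z)-1)\quad\text{whenever } p(z)\ge1. \tag{4.2}$$

A boundary point $\bar x$ is smooth exactly when $p$ is Gâteaux differentiable there. For $\bar y$ parallel to the supporting hyperplane we then have $1\le p(\bar x+\varepsilon\bar y)=1+o(\varepsilon)$. So (4.1) implies (1.4).

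Put $F=\max\{p,\ell,1\}$, and suppose that $F$ satisfies (2.1). Theorem 3.1 gives a locally piecewise affine $g$ with $|g-F|\le1$. Since $K\cap(-K)$ is bounded, $g(x)+g(-x)\to+\infty$ as $\|x\|\to\infty$. Hence $(2g(0)+1-g(x)-g(-x))^+$ is a polyhedral bump, contrary to the assumption.

So $F$ has a smooth point $x$ and a direction $y$ with $\underline F''(x;y)>0$ or $\overline F''(x;y)=+\infty$. We must have $p(x)=F(x)$, for otherwise $F$ is piecewise affine near $x$. Every supporting affine function of $p$ at $x$ then supports $F$. Thus $p$ is Gâteaux differentiable at $x$ and has the same supporting function as $F$. If $\ell$ or $1$ equals $F$ at $x$, it is this supporting function, and so it is a minorant of $p$. Consequently $F=p$ near $x$.

The point $\bar x=x/p(x)$ is a smooth boundary point, and it lies in $\Omega$ because $\ell(\bar x)\le1$. By homogeneity, $\underline p''(\bar x;y)>0$ or $\overline p''(\bar x;y)=+\infty$. Put $c=p'(\bar x;y)$ and $\bar y=y-c\bar x$. Then $p'(\bar x;\bar y)=0$, and for small $\varepsilon>0$,

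$$p(\bar x+\varepsilon y)-1-\varepsilon c=(1+\varepsilon c)\Big\{p\Big(\bar x+\frac{\varepsilon}{1+\varepsilon c}\,\bar y\Big)-1\Big\}.$$

So the upper and lower second-order directional derivatives of $p$ at $\bar x$ are the same for $y$ and $\bar y$. Now (4.2) gives (4.1). ∎

Sets without interior are easier.

LEMMA 4.3. *Let $K$ be a closed convex subset of a separable Banach space $X$, with closed affine hull $X$ and empty interior. Then the envelope points are dense in $K$.*

PROOF. Let $(x_n)$ be dense in $K$. The points $x=\sum\theta_nx_n$, with $\theta_n>0$, $\sum\theta_n=1$ and $\sum\theta_n\|x_n\|<\infty$, are dense in $K$. A functional that attains its maximum over $K$ at such a point is constant on $K$, hence zero. By separation, the cone generated by $K-x$ is dense in $X$. Therefore $d_K'(x;y)=0$ for all $y$.

Suppose that $x$ is not an envelope point. Lemma 2.1 gives $d_K(x+w)\le M\|w\|^2$ for all $w$. Taking $\|w\|=1/(2M)$, we obtain $\sup_Kq\ge q(x)+1/(4M)$ for every $q\in X^*$ of norm one. Hence $K\supset B(x,1/(4M))$, a contradiction. ∎

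THEOREM 4.4. *Let $K$ be a bounded closed convex subset of an arbitrary Banach space. If $K$ is not the closed convex hull of its envelope points, then every separable closed subspace of $\overline{\operatorname{span}}(K-K)$ has a polyhedral bump.*

PROOF. Let $Y_0\neq\{0\}$ be such a subspace. By separation, some open half-space $\Omega$ meets $K$ and contains no envelope point. Choose a countable set $C_0\subset K$ that meets $\Omega$ and satisfies $Y_0\subset\overline{\operatorname{span}}(C_0-C_0)$. After a translation, $0\in C_0$.

Given $C_n$, take a countable dense subset of its linear span. For each point $z$ of that subset, add to $C_n$ a sequence in $K$ whose distances to $z$ tend to $d_K(z)$. Call the result $C_{n+1}$. Let $K_0$ be the closed convex hull of $\bigcup C_n$, and let $Y$ be its closed linear span. Then $Y$ is separable and $d_{K_0}=d_K$ on $Y$.

It follows that $K_0$, as a subset of $Y$, has no envelope point in $\Omega$, although it meets $\Omega$. By Lemma 4.3, $K_0$ has nonempty interior in $Y$. By Theorem 4.2, $Y$ has a polyhedral bump, and hence so does $Y_0$. ∎

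THEOREM 4.5. *For a Banach space $X$ the following are equivalent.*

(i) *$X$ contains no isomorphic copy of $c_0$.*

(ii) *Every infinite-dimensional bounded closed convex subset of $X$ is the closed convex hull of its envelope points.*

(iii) *Every such subset has at least one envelope point.*

PROOF. Theorem 4.4 and Lemma 4.1 show that (i) implies (ii), and (ii) implies (iii).

Suppose that $Y\subset X$ is isomorphic to $c_0$, and let $K$ be the image of the unit ball of $c_0$. Near each of its points, $K$ is defined in $Y$ by finitely many linear inequalities. Hence $d_K(x+\varepsilon y)=o(\varepsilon)$ forces $y\in Y$ and $x+\varepsilon y\in K$ for small $\varepsilon>0$. So (iii) fails. ∎

We return to the state constraint.

COROLLARY 4.6. *Let $X$ be a closed subspace of $C(T)$ such that $X^*$ is nonseparable or $X$ is not $c_0$-saturated. Assume Slater's condition: $S(x_0)<0$ for some $x_0\in X$. Then the feasible set $K$ of (1.2) is the closed convex hull of those smooth boundary points $\bar x$ for which some $y\in X$ satisfies*

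$$S'(\bar x;y)=0,\qquad\overline S''(\bar x;y)>0.$$

PROOF. For $z\in K$, the set $K\cap(2z-K)=\{x\in X\,;\ a\le x\le2z-a\}$ is bounded, so Theorem 4.2 applies. Since $S$ is convex and 1-Lipschitz,

$$S(x)^+\le d_K(x)\le\frac{\|x-x_0\|}{|S(x_0)|}\,S(x)^+.$$

These inequalities turn (1.4) into the assertion. ∎

By Corollary 3.2 of Kawasaki (1997), $\overline S''(\bar x;y)$ is the maximum of his envelope function $E(t)$. So $E$ takes a positive value at each such pair $(\bar x,y)$.

Exceptional subspaces do exist, even for $T=[0,1]$. Let $Y$ be any separable polyhedral space, and let $\pi$ be a weak* continuous map of $[0,1]$ onto the unit ball of $Y^*$. Embed $Y$ isometrically in $C[0,1]$ by $x(t)=\langle\pi(t),x\rangle$, and take $a\equiv-1$. Then $S(x)=\|x\|-1$ is piecewise affine on every line, so $\overline S''\equiv0$.

For a separable space to contain a bounded closed convex set with nonempty interior and no envelope, an equivalent polyhedral norm is therefore sufficient and a polyhedral bump is necessary. We have not decided whether either condition is both necessary and sufficient. For the spaces $C(T)$ there is no gap.

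COROLLARY 4.7. *The space $C(T)$ contains a bounded closed convex set with nonempty interior and no envelope point if and only if $T$ is at most countable.*

PROOF. If $T$ is uncountable, then $C(T)^*$ is nonseparable and Theorem 4.2 applies. If $T=\{t_1,t_2,\dots\}$, take $K=\{x\,;\ |x(t_n)|\le1-2^{-n}\text{ for all }n\}$. Each $x\in K$ attains its norm, so $\|x\|<1$. Hence only finitely many of the inequalities matter near $x$. ∎

Our last example shows that the absence of envelopes does not reduce a constraint to countably many faces, even in the plane.

EXAMPLE 4.8. Let $C\subset[0,1]$ be the Cantor set. Let $J$ range over its complementary intervals in $[0,1]$, with midpoints $c_J$, and put

$$\varphi(s):=\sum_J|J|^3\,|s-c_J|.$$

Outside $C$, the convex function $\varphi$ is locally piecewise affine. At $s\in C$ it is differentiable, and $|J|\le2|c_J-s|$ for every $J$. Therefore

$$0\le\varphi(s+t)-\varphi(s)-t\varphi'(s)\le2|t|\sum_{|c_J-s|\le|t|}|J|^3\le8|t|^3.$$

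So the epigraph of $\varphi$ forms no envelope. On the other hand, $\varphi'$ is strictly increasing on $C$. Hence the boundary of the epigraph cannot be covered by countably many supporting lines.
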